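\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ea}{\mathbb{E}_{\alpha}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\Mean}{Mean}

\begin{document}
\title{Reconstruction of Scattering Functions with Unbounded Support from a Single Echo of an Ergodic Radar Target}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The scattering function describes the second order statistics of a randomly varying WSSUS radar target. When it has compact support, it is known to be determined by the autocorrelation of the echo to a weighted delta train adapted to that support. We construct one deterministic weighted delta train that serves all causal targets of finite power, with no bound on delay spread, Doppler spread or area. The autocorrelation of its echo determines the scattering function, with a two-sided stability estimate whose constants are absolute. If the target is strictly stationary and ergodic, no ensemble statistics are needed: a single echo, observed for all time in white Gaussian noise, determines the scattering function with probability one. It even determines the probability law of the echo to every other sounding signal. The target need not be Gaussian or have moments beyond the second. We also show that no equispaced train identifies all these scattering functions.
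\end{abstract}

\section{Introduction}\label{sec:intro}
A radar target $H$ answers a transmitted signal $u$ with a superposition of delayed and Doppler shifted copies,
\begin{equation}\label{eq:channel}
Hu=\iint\eta(\tau,\gamma)\,M_\gamma T_\tau u\,d\tau\,d\gamma .
\end{equation}
Here $T_\tau u(t)=u(t-\tau)$, $M_\gamma u(t)=e(\gamma t)u(t)$ and $e(v)=e^{2\pi iv}$. The \emph{spreading function} $\eta$ is random. Under the assumption of wide-sense stationarity with uncorrelated scattering (WSSUS) \cite{Bel63},
\begin{equation}\label{eq:wssus}
\E\,\eta(\tau,\gamma)\overline{\eta(\tau',\gamma')}=\delta(\tau-\tau')\,\delta(\gamma-\gamma')\,C(\tau,\gamma),
\end{equation}
and the task is to find the \emph{scattering function} $C$ from the echo. We allow $C$ to be a measure. Our targets are \emph{causal}, that is, $C$ lives on $\tau\ge0$, and have \emph{finite power}, that is, $C$ has finite mass.

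Oktay, Pfander and Zheltov \cite[Theorem 1]{OPZ11} used operator identification \cite{Kai62,PW06} to recover $C$ from the autocorrelation of the echo to a periodically weighted train $\sum_kc_k\delta_{kT}$, provided that $\supp C$ is compact and has area less than one. Pfander and Zheltov extended this to all compact supports; see \cite{PZ14} and \cite[Theorem II.4]{PZ15}. This is the strongest result for delta trains that we know of, and it leaves three restrictions. The support must be bounded, and the train is designed for it. The matrix to be inverted for a box of area $L$ has condition number at least $\sqrt{L+1}$ \cite[Corollary II.3]{PZ15}. Finally, the data are ensemble averages, which are estimated by sounding many independent copies of the target. A Gaussian pulse avoids the first restriction, since its ambiguity function has no zeros (compare \cite{Gaa68,KLSW12}). But it too needs ensemble averages, and the inversion divides by a Gaussian.

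In Sections \ref{sec:ident}--\ref{sec:law} we prove the following theorem. We write $R_x$ for the autocorrelation of $Hx$, and $P$ for the autocorrelation function of the channel, which is the Fourier transform of $C$ in the Doppler variable.

\begin{theorem}\label{thm:main}
There is a deterministic weighted delta train $x=\sum_kc_k\delta_{t_k}$ on $[0,\infty)$, with finitely many pulses and $\sum|c_k|\le1$ in each interval $[j,j+1)$, such that the following holds for all causal WSSUS targets of finite power.
\begin{enumerate}
\item[(a)] The autocorrelation $R_x$ determines $C$. For any two targets, in the norms \eqref{eq:norms},
\[
\tfrac18\|P-P'\|\le\|R_x-R_x'\|\le8\|P-P'\| .
\]
In particular, the Fourier transforms of $C$ and $C'$ differ by at most $8\|R_x-R_x'\|$ everywhere.
\item[(b)] Let the target be strictly stationary and ergodic, and let $n$ be independent white Gaussian noise of unknown, possibly zero, intensity. Then formula \eqref{eq:reconstruction} recovers $C$ with probability one from a single realization of $y=Hx+n$.
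\item[(c)] Under the assumptions of (b), this realization determines with probability one the law of $Hu$, simultaneously for all sounding signals $u$ in the sense of Section \ref{sec:model}.
\end{enumerate}
\end{theorem}

The procedures in (b) and (c) depend on $x$ only. By (c), whatever can be learned from independent repeated soundings with arbitrary waveforms can be learned from one echo of $x$. The unit of time is arbitrary, and $x$ can be chosen to agree with a binary coded train $\sum_j\pm\delta_j$ outside an arbitrarily small fraction of the intervals $[j,j+1)$. Some departure from equal spacing is unavoidable, even for unbounded supports of arbitrarily small area (Proposition \ref{prop:criterion}).

Several ideas below are borrowed. Probing with noise-like codes and averaging lagged products is an established method for overspread targets \cite{Kai62,Har02}, and our estimator is of this kind. The removal of aliasing by irregular timing goes back to Shapiro and Silverman \cite{SS60}. Identification from one random experiment has recently been studied for finite-dimensional models in \cite{AlSS26,BHOT26}. The difficulty in (b) and (c) is that one fixed train has to work almost surely for every ergodic target, although returns from all earlier pulses overlap and their powers have no prescribed decay. We deal with this by a weighted ergodic theorem, Lemma \ref{lem:ergodic}, in the spirit of the Wiener--Wintner theorem and of the return times theorem \cite{Bou89}.

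Section \ref{sec:model} describes the model and the train. Section \ref{sec:ident} treats identification from the autocorrelation. Section \ref{sec:est} constructs and analyzes the estimator. Section \ref{sec:law} proves (c) and asks when the law of the target itself can be found. We conclude in Section \ref{sec:conclusion}.

\section{Overview of the model}\label{sec:model}
We give \eqref{eq:channel} and \eqref{eq:wssus} their usual precise meaning. A \emph{target} consists of a finite positive measure $C$ on $[0,\infty)\times\R$ and a linear map $F\mapsto\eta(F)$ from $L^2(C)$ to random variables such that $\E\,\eta(F)\overline{\eta(F')}=\int F\overline{F'}\,dC$. It is convenient to work with $\zeta(F)=\eta(e(\gamma\tau)F)$, which satisfies the same identity.

The intervals $I_j=[j,j+1)$, $j\in\Z$, are called \emph{slots}. A \emph{sounding signal} is a locally finite complex measure $u$ on $\R$ with $\|u\|=\sup_j|u|(I_j)<\infty$. This includes bounded waveforms, waveforms of finite energy, and the trains of \cite{OPZ11,PZ15}. A \emph{delta train} is a sounding signal with locally finite support. Test functions belong to $C_c^\infty(\R)$, and the pairing $\pair{\cdot}{\cdot}$ is bilinear. The echo \eqref{eq:channel} is the generalized process
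\[
\pair{Hu}{\phi}=\zeta(A_{u,\phi}),\qquad A_{u,\phi}(\tau,\gamma)=\int e(\gamma t)\,\phi(t+\tau)\,u(dt).
\]
If $\supp\phi\subset[-r,r]$ with $r$ an integer, then
\begin{equation}\label{eq:basic}
\E|\pair{Hu}{\phi}|^2\le(2r+1)^2\|\phi\|_\infty^2\|u\|^2\;C\{\tau\in[-r,r]-\supp u\}.
\end{equation}
The response to a pulse sent at time $t$, and the channel autocorrelation function, are
\[
G(t,\psi)=\pair{H\delta_t}{T_t\psi}=\zeta\bigl(e(\gamma t)\psi(\tau)\bigr),\qquad
P_s(B)=\int_{B\times\R}e(\gamma s)\,dC .
\]
Each $P_s$ is a complex measure on the delay axis. By dominated convergence, $s\mapsto P_s$ is continuous in total variation. We have $P_{-s}=\overline{P_s}$, and the family $P=(P_s)$ determines $C$.

The \emph{transfer function} is $\sigma(t,f)=\zeta(e(\gamma t-\tau f))$. It determines $\zeta$, since the exponentials span a dense subspace of $L^2(C)$. We call the target \emph{ergodic} if $\sigma$ is strictly stationary and ergodic under the translations of $\R^2$. Every centered proper Gaussian target with $C\in L^1(\R^2)$ is an example. Realizing an ergodic target on the path space of $\sigma$, we obtain measure preserving shifts, which act on random variables by operators $U_{t,f}$ with $U_{t,f}\zeta(F)=\zeta(e(\gamma t-\tau f)F)$. Hence
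\begin{equation}\label{eq:cov}
U_{t,f}\pair{Hu}{\phi}=\pair{HT_tM_fu}{T_tM_{-f}\phi},\qquad
U_{t,f}G(s,\psi)=G(t+s,M_{-f}\psi).
\end{equation}
The action is strongly continuous on $L^1$, as one checks on bounded Lipschitz functions of finitely many $\zeta(F)$. We put $U=U_{1,0}$ and let it shift the noise as well, so that $U\pair n\phi=\pair n{T_1\phi}$. For integrable $X$, Birkhoff's theorem provides the limit
\[
\M X=\lim_{N\to\infty}\frac1N\sum_{k=0}^{N-1}U^kX,
\]
which is the conditional expectation of $X$ given the $U$-invariant events. The shift $U$ alone need not be ergodic.

We now construct the sounding signal. A delta train is \emph{elementary} if it has finitely many pulses, with dyadic rational positions and algebraic weights. This countable class is preserved by $T_t$ and $M_f$ for dyadic $t,f$. A \emph{burst} is an elementary train $a$ supported in $I_0$ with $\|a\|\le1$; the zero burst is allowed. Fix a probability distribution $\mu$ on the set $\mathcal A$ of bursts such that
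\[
\mu(a)=\mu(-a)>0\qquad\text{for all }a\in\mathcal A .
\]
A sequence $(a_k)_{k\ge0}$ of bursts is \emph{normal} if every word $w\in\mathcal A^m$, $m\ge1$, occurs in it with limiting frequency $\mu(w)=\prod_j\mu(w_j)$. Independent draws from $\mu$ are normal almost surely. For a deterministic example, take a sequence in $[0,1)$ whose overlapping $m$-tuples are equidistributed for every $m$, such as the one in \cite{Knu65}, and record its visits to disjoint intervals of lengths $\mu(a)$. We fix any normal sequence, put $a_k=0$ for $k<0$, and prove Theorem \ref{thm:main} for
\begin{equation}\label{eq:train}
x=\sum_{k\ge0}T_ka_k .
\end{equation}
If $\mu$ gives mass $1-\varepsilon$ to $\{\pm\delta_0\}$, then $x$ is a binary coded equispaced train outside a fraction $\varepsilon$ of the slots.

\section{Scattering function identification}\label{sec:ident}
For a delta train $u=\sum_kc_k\delta_{t_k}$ we have
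\begin{equation}\label{eq:R}
\E\pair{Hu}\phi\overline{\pair{Hu}\psi}
=\sum_{k,l}c_k\overline{c_l}\int\phi(t_k+\tau)\overline{\psi(t_l+\tau)}\,P_{t_k-t_l}(d\tau)
=\int\phi\otimes\overline\psi\,dR_u .
\end{equation}
Thus the autocorrelation $R_u$ is a measure on $\R^2$. The pair $(k,l)$ contributes $c_k\overline{c_l}$ times the image of $P_{t_k-t_l}$ under $\tau\mapsto(t_k+\tau,t_l+\tau)$. We use the norms
\begin{equation}\label{eq:norms}
\|R\|=\sup_{p,q\in\Z}|R|(I_p\times I_q),\qquad
\|P\|=\sup_{d\in\Z}\sum_{j\ge0}\ \sup_{d\le s\le d+1}|P_s|(I_j).
\end{equation}
Both $P$ and $R_u$ are linear in $C$, so they make sense for signed $C$. The norm $\|P\|$ lies between the supremum norm of the Fourier transform of $C$ and the total variation of $C$.

\begin{lemma}\label{lem:compare}
Let $C$ be a finite signed measure on $[0,\infty)\times\R$, and let $u$ be a delta train with $\|u\|\le1$. Then $\|R_u\|\le8\|P\|$. If $u$ is elementary, then also $\|R_u\|\le\|R_x\|$.
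\end{lemma}

\begin{proof}
Suppose that $\tau\in I_j$ and $(t_k+\tau,t_l+\tau)\in I_p\times I_q$. Then $t_k$ lies in $I_{p-j-1}\cup I_{p-j}$, $t_l$ lies in $I_{q-j-1}\cup I_{q-j}$, and $|t_k-t_l-(p-q)|<1$. For fixed $j$, the numbers $|c_kc_l|$ of such pairs add up to at most $4$. Therefore
\[
|R_u|(I_p\times I_q)\le4\sum_{j\ge0}\ \sup_{|s-(p-q)|\le1}|P_s|(I_j)\le8\|P\|.
\]

Let $u$ be elementary and let $L$ be a large integer. Every word occurs in $(a_k)$, so some integer translate $x'$ of $x$ agrees with $u$ on $[-L,L]\supset\supp u$. Each term of $R_{x'}-R_u$ involves a pulse outside $[-L,L]$. On $I_p\times I_q$, such terms only involve delays $\tau\ge L-|p|-|q|$. The same count gives
\[
|R_u|(I_p\times I_q)\le\|R_{x'}\|+4|C|\{\tau\ge L-|p|-|q|\}.
\]
Since $\|R_{x'}\|=\|R_x\|$, it remains to let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $P$ and $R_u$ belong to the difference of the two scattering measures. The upper bound is in Lemma \ref{lem:compare}. For the lower bound, fix $d\in\Z$ and distinct dyadic numbers $s_0,\dots,s_J\in I_d$. For signs $\epsilon_j$ and $c\in\{\pm1,\pm i\}$, the train
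\[
u=\frac12\sum_{j=0}^J\epsilon_j\bigl(c\,\delta_{s_j-j}+\delta_{-j}\bigr)
\]
is elementary and has $\|u\|\le1$. By \eqref{eq:R}, the average of $\overline cR_u$ over $c$ and the signs is $\frac14\sum_jR^{(j)}$, where $R^{(j)}$ is the image of $P_{s_j}$ under $\tau\mapsto(\tau+s_j-j,\tau-j)$. These measures live on disjoint lines, and the part of $R^{(j)}$ with $\tau\in I_j$ lies in $(I_d\cup I_{d+1})\times I_0$. By Lemma \ref{lem:compare},
\[
\frac14\sum_{j=0}^J|P_{s_j}|(I_j)\le2\max_u\|R_u\|\le2\|R_x\|.
\]
Take the supremum over the $s_j$, using the continuity of $s\mapsto P_s$, and then over $J$ and $d$. This gives $\|P\|\le8\|R_x\|$.
\end{proof}

If only uniqueness is required, the suitable trains on $[0,\infty)$ can be described exactly, and the weights play no role. The obstruction is the one known from the sampling of scalar stationary processes \cite{SS60,SrSe10}.

\begin{proposition}\label{prop:criterion}
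Let $u=\sum_kc_k\delta_{t_k}$ be a delta train with distinct $t_k$ and nonzero $c_k$, and let $\Delta$ be the set of all differences $t_k-t_l$.
\begin{enumerate}
\item[(i)] If $u$ is supported in $[0,\infty)$, then $C\mapsto R_u$ is injective on causal targets of finite power if and only if $\Delta$ is dense in $\R$.
\item[(ii)] For every $\varepsilon>0$ there is a closed unbounded set $\Sigma$ of area $2\varepsilon$ with the following property. If $u$ is supported in $T\Z$ for some $T>0$, then two different integrable scattering functions with support $\Sigma$ have the same $R_u$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\Delta$ be dense and $s\in\Delta$. By \eqref{eq:R}, the restriction of $R_u$ to the line $\{(v+s,v):v\in\R\}$ is the measure $\kappa_s*P_s$, where $\kappa_s=\sum_{t_k-t_l=s}c_k\overline{c_l}\delta_{t_l}\ne0$. Both factors live on $[0,\infty)$ and have bounded mass per slot. Their Laplace transforms are therefore analytic in the right half-plane, and that of $\kappa_s$ does not vanish identically. Thus $R_u$ determines $P_s$ for $s\in\Delta$, and by continuity for all $s$.

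If $\Delta$ is not dense, choose a real even test function $g\ne0$ that vanishes on the symmetric set $\Delta$. Let $\widehat g_\pm$ be the positive and negative parts of its Fourier transform. The measures $P_s$ of the two scattering functions $\one_{[0,1]}(\tau)\widehat g_\pm(\gamma)$ differ by $g(s)\one_{[0,1]}(\tau)\,d\tau$. This vanishes for $s\in\Delta$, so the two give the same $R_u$.

(ii) The set $\Sigma=\{0\le\tau\le\varepsilon\exp(-|\gamma|)\}$ contains a small square $Q$ together with $Q'=Q+(0,1/T)$. The functions $\one_\Sigma+\one_Q$ and $\one_\Sigma+\one_{Q'}$ have the same $P_s$ for all $s\in T\Z$.
\end{proof}

\section{Scattering function estimation from a single echo}\label{sec:est}
We now replace ensemble averages by averages along one echo. Write $a^{(k)}=(a_{k+j})_{j\in\Z}$ for the sequence of bursts as seen from slot $k$. Let $\alpha=(\alpha_j)_{j\in\Z}$ be an auxiliary sequence of independent bursts with law $\mu$. We denote the expectation over $\alpha$ by $\Ea$, while $\E$ refers to the target and the noise. The first lemma allows us to treat the fixed sequence as if it were random.

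\begin{lemma}\label{lem:ergodic}
There are integers $N_0=1$ and $N_\nu\ge2^\nu N_{\nu-1}$, depending only on the normal sequence, with the following property. Let $\Av_\nu$ denote the average over $N_{\nu-1}\le k<N_\nu$. Let $U$ be induced by any invertible measure preserving map of a probability space. Let $\Phi_\nu(\alpha)$ be random variables on that space which depend on $\alpha\in\mathcal A^\Z$ only through $(\alpha_j)_{|j|\le N_{\nu-1}}$. Put $\Phi^*=\sup_\nu|\Phi_\nu|$ and suppose that
\[
K=\sup_{\nu,\alpha}\E|\Phi_\nu(\alpha)|<\infty,\qquad\E\Ea\Phi^*<\infty .
\]
Then $\Av_\nu U^k\bigl(\Phi_\nu(a^{(k)})-\Ea\Phi_\nu\bigr)\to0$ almost surely.
\end{lemma}

\begin{proof}
Fix $w\in\mathcal A^m$ and put $z_k=\one[(a_k,\dots,a_{k+m-1})=w]-\mu(w)$. By normality and Scheff\'e's lemma, every set of words of a given length occurs with the frequency given by $\mu$. Hence $N^{-1}\sum_{k<N}z_kz_{k+h}\to0$ for $h\ge m$. We now use van der Corput's argument. Averaging over $J$ shifts of the summation index and applying the Cauchy--Schwarz inequality gives
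\[
\limsup_N\sup_{\beta\in\R}\Bigl|\frac1N\sum_{k<N}z_ke(\beta k)\Bigr|^2
\le\frac1{J^2}\sum_{h,h'=0}^{J-1}\limsup_N\Bigl|\frac1N\sum_{k<N}z_{k+h}z_{k+h'}\Bigr|\le\frac{2m}J .
\]
As $J$ is arbitrary, the left side is zero.

Suppose that $L=N_{\nu-1}$ has been chosen. Put $\lambda_\nu=2^\nu N_{\nu-1}$ and $w^{(k)}=(a_{k-L},\dots,a_{k+L})$. Choose a finite set $\mathcal W_\nu\subset\mathcal A^{2L+1}$ with $\mu(\mathcal W_\nu)\ge1-2^{-\nu}$. By the preceding paragraph, there is $N_\nu\ge\lambda_\nu$ such that
\begin{equation}\label{eq:choice}
\sup_\beta\bigl|\Av_\nu\bigl(\one[w^{(k)}=w]-\mu(w)\bigr)e(\beta k)\bigr|\le\frac{2^{-\nu}\mu(w)}{\lambda_\nu}
\qquad(w\in\mathcal W_\nu).
\end{equation}
Taking $\beta=0$, we see that in this range of $k$ each $w\in\mathcal W_\nu$ has frequency at most $2\mu(w)$, and that the remaining words have total frequency at most $2\cdot2^{-\nu}$.

Regard $\Phi_\nu$ as a function of the word $w\in\mathcal A^{2L+1}$, and write $\Phi_\nu=\Psi_\nu^0+\Psi_\nu^1+\Psi_\nu^2+\Psi_\nu^3$. Here $\Psi^0_\nu$ is the part where $w\notin\mathcal W_\nu$. The other three are the parts where $w\in\mathcal W_\nu$ and $|\Phi_\nu|$ lies in $[0,\lambda_\nu]$, $(\lambda_\nu,\lambda_{\nu+1}]$ and $(\lambda_{\nu+1},\infty)$, respectively. Put $D^j_\nu=\Av_\nu U^k(\Psi^j_\nu(w^{(k)})-\Ea\Psi^j_\nu)$.

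The frequency bounds give $\E|D^0_\nu|\le3K2^{-\nu}$. Next,
\[
D^1_\nu=\sum_{w\in\mathcal W_\nu}\Av_\nu\bigl(\one[w^{(k)}=w]-\mu(w)\bigr)U^k\Psi^1_\nu(w),
\]
so \eqref{eq:choice} and the spectral theorem for $U$ give $\|D^1_\nu\|_{L^2}\le2^{-\nu}$. The frequency bounds also give $\E|D^2_\nu|\le3\E\Ea|\Psi^2_\nu|$. Since $\lambda_{\nu+1}\ge2\lambda_\nu$, we have pointwise
\[
\sum_\nu|\Psi^2_\nu|\le\sum_{\nu:\,\lambda_\nu<\Phi^*}\min(\lambda_{\nu+1},\Phi^*)\le3\Phi^* .
\]
Thus $\sum_\nu\E|D^j_\nu|<\infty$ for $j=0,1,2$, and these three terms tend to zero almost surely.

The probability that $U^k\Psi^3_\nu(w^{(k)})\ne0$ for some $k$ in the range is at most $N_\nu K/\lambda_{\nu+1}=K2^{-\nu-1}$. By the Borel--Cantelli lemma, this happens for only finitely many $\nu$. Birkhoff's theorem then shows, for each fixed $\lambda$, that
\[
\limsup_\nu|D^3_\nu|\le\M\,\Ea\bigl(\Phi^*\one[\Phi^*>\lambda]\bigr)\quad\text{almost surely.}
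\]
The expectation of the right side tends to zero as $\lambda\to\infty$.
\end{proof}

In the next two lemmas the target is ergodic and $y=Hx+n$. For a test function $\phi$, put
\[
X_j(a)=\pair{HT_ja}\phi,\qquad
Y_\nu(\alpha)=\pair n\phi+\sum_{|j|\le N_{\nu-1}}X_j(\alpha_j).
\]
By \eqref{eq:cov}, $U^kY_\nu(a^{(k)})$ is the sample $\pair y{T_k\phi}$ with the returns of distant bursts removed.

\begin{lemma}\label{lem:tail}
The quantities $\sup_{\nu,\alpha}\E|Y_\nu(\alpha)|^2$, $\sum_j\E\Ea|X_j(\alpha_j)|^2$ and $\E\Ea\sup_\nu|Y_\nu|^2$ are finite. Almost surely, the sequence $\Av_\nu|U^kY_\nu(a^{(k)})|^2$ is bounded and
\begin{equation}\label{eq:tail}
\Av_\nu\bigl|\pair y{T_k\phi}-U^kY_\nu(a^{(k)})\bigr|^2\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\supp\phi\subset[-r,r]$. The first two quantities are finite by \eqref{eq:basic}, since $\sum_jC\{|\tau+j|\le r+1\}<\infty$. For a fixed realization of the target, the $X_j(\alpha_j)$ are independent. They have mean zero because $X_j$ is odd and $\mu$ is even. Doob's $L^2$ maximal inequality therefore bounds the third quantity. Lemma \ref{lem:ergodic} with $\Phi_\nu=|Y_\nu|^2$ now gives
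\[
\limsup_\nu\Av_\nu|U^kY_\nu(a^{(k)})|^2\le\M\,\Ea\sup_\nu|Y_\nu|^2<\infty .
\]

The difference in \eqref{eq:tail} equals $U^k\pair{Hu}\phi$ with $u=\sum_{|j|>N_{\nu-1}}T_ja_{k+j}$. Since $x$ starts at time zero and $k<N_\nu$, the signal $u$ is supported in $[-N_\nu,-N_{\nu-1}]\cup(N_{\nu-1},\infty)$. Once $N_{\nu-1}\ge r$, the second interval contributes nothing, by causality. By \eqref{eq:basic}, the expectation of the average in \eqref{eq:tail} is at most a constant times
\[
C\{N_{\nu-1}-r\le\tau\le N_\nu+r\}.
\]
These strips have bounded overlap. Hence the expectations are summable in $\nu$, which proves \eqref{eq:tail}.
\end{proof}

Averages over integer times yield $\M X$, which may still be random. To remove this randomness we average over fractional times and over frequency. For a function $Z$ of dyadic $t$ and $f$, put
\[
\Mean_{t,f}Z(t,f)=\lim_{\ell\to\infty}\lim_{W\to\infty}\frac1{2^\ell W}\sum_{p=0}^{2^\ell-1}\sum_{q=0}^{W-1}Z(p2^{-\ell},q2^{-\ell}).
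\]

\begin{lemma}\label{lem:mean}
If $X$ is an integrable function of an ergodic target, then $\Mean_{t,f}\M U_{t,f}X=\E X$ almost surely.
\end{lemma}

\begin{proof}
Fix $\ell$. Let $E_1$ and $E_2$ be the conditional expectations given the events invariant under $U_{2^{-\ell},0}$ and $U_{0,2^{-\ell}}$, respectively. They are limits of ergodic averages, so they commute with all shifts and with each other. The average over $p$ equals $U_{0,q2^{-\ell}}E_1X$. By Birkhoff's theorem, the limit in $W$ is $E_2E_1X=\E(X\mid\mathcal I_\ell)$, where $\mathcal I_\ell$ consists of the events invariant under $2^{-\ell}\Z^2$. These $\sigma$-fields decrease, so the reverse martingale theorem gives the limit $\E(X\mid\bigcap_\ell\mathcal I_\ell)$. By strong continuity, an event in the intersection is invariant under all of $\R^2$. It therefore has probability zero or one.
\end{proof}

We can now prove the reconstruction formula.

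\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Fix dyadic numbers $s>0$, $t\in[0,1)$ and $f$, a test function $\psi$, and an integer $m\ge s+1$. For $c,c'\in\{\pm1,\pm i\}$, the train $\frac12(c\delta_{t+s}+c'\delta_t)$ corresponds, slot by slot, to a word $w_{c,c'}\in\mathcal A^m$. Define the bounded weight
\[
b_{t,s}(\alpha)=\sum_{c,c'}\frac{\overline c\,c'}{4\mu(w_{c,c'})}\,\one[(\alpha_0,\dots,\alpha_{m-1})=w_{c,c'}].
\]
Let $Y_\nu$ and $Y'_\nu$ belong to $\phi=T_{t+s}M_{-f}\psi$ and $\phi'=T_tM_{-f}\psi$. We disregard the finitely many $\nu$ with $N_{\nu-1}<m$. When $(\alpha_0,\dots,\alpha_{m-1})=w_{c,c'}$,
\[
Y_\nu=\tfrac c2\pair{H\delta_{t+s}}\phi+\tfrac{c'}2\pair{H\delta_t}\phi+Z,
\]
where $Z$ involves only the noise and the other slots. The same holds for $Y'_\nu$ with $\phi'$. Summation against $\overline cc'$ annihilates every term of $Y_\nu\overline{Y'_\nu}$ except the one with the factor $c\overline{c'}$. With \eqref{eq:cov} we obtain
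\begin{equation}\label{eq:extract}
\Ea\bigl(b_{t,s}Y_\nu\overline{Y'_\nu}\bigr)=\pair{H\delta_{t+s}}\phi\overline{\pair{H\delta_t}{\phi'}}=U_{t,f}X,
\qquad X=G(s,\psi)\overline{G(0,\psi)}.
\end{equation}

By Lemma \ref{lem:tail} and the Cauchy--Schwarz inequality, $\Phi_\nu=b_{t,s}Y_\nu\overline{Y'_\nu}$ satisfies the hypotheses of Lemma \ref{lem:ergodic}. Hence $\Av_\nu U^k\Phi_\nu(a^{(k)})\to\M U_{t,f}X$ almost surely. The last two assertions of Lemma \ref{lem:tail}, again with the Cauchy--Schwarz inequality, allow us to replace $U^kY_\nu(a^{(k)})$ and $U^kY'_\nu(a^{(k)})$ in this average by the samples of $y$. Since $\E X=\int|\psi|^2dP_s$, Lemma \ref{lem:mean} gives, almost surely,
\begin{equation}\label{eq:reconstruction}
\int|\psi|^2\,dP_s=\Mean_{t,f}\ \lim_{\nu\to\infty}\Av_\nu\;b_{t,s}(a^{(k)})\,
\pair y{T_{k+t+s}M_{-f}\psi}\,\overline{\pair y{T_{k+t}M_{-f}\psi}} .
\end{equation}
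Fix a countable set $\mathcal D$ of test functions such that every continuous compactly supported function is a uniform limit of elements of $\mathcal D$ with supports in a common compact set. On one event of probability one, \eqref{eq:reconstruction} holds for all $\psi\in\mathcal D$ and all dyadic $s>0$. These values determine $P_s$ for dyadic $s>0$. By continuity and symmetry they determine $P$, and hence $C$.
\end{proof}

The sample sizes $N_\nu$ grow very fast because they must serve every target. For Gaussian targets and a randomly drawn train, there is a bound for every sample size. Consider
\[
\widehat P_N=\frac1N\sum_{k=0}^{N-1}b_{0,s}(a^{(k)})\,\pair y{T_{k+s}\psi}\overline{\pair y{T_k\psi}} .
\]
By causality, this estimator does not change if the transmitter is switched off after $N+O(1)$ slots.

\begin{proposition}\label{prop:variance}
Let the target be centered and proper Gaussian, with $\sum_jC\{\tau\in I_j\}^{1/2}<\infty$. Draw the bursts $a_k$, $k\ge0$, from $\mu$, independently of each other, of the target and of the noise. Then $\widehat P_N$ is an unbiased estimator of $\int|\psi|^2dP_s$, and with $K$ independent of $N$,
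\[
\var\widehat P_N\le\frac KN+\frac1N\sum_{|k|<N}\Bigl|\int|\psi|^2\,dP_k\Bigr|^2 .
\]
\end{proposition}

\begin{proof}
By the computation in \eqref{eq:extract}, the mean of $\widehat P_N$ given the target and the noise is $N^{-1}\sum_{k<N}G(k+s,\psi)\overline{G(k,\psi)}$. This proves unbiasedness. By Isserlis' formula, the variance of this conditional mean is $N^{-2}\sum_{k,l<N}|\int|\psi|^2dP_{k-l}|^2$, which is at most the second term.

For the conditional variance we use the Efron--Stein inequality \cite{Ste86}: the variance of a function of independent variables is at most half the sum of the mean square changes caused by resampling one variable at a time. For any fixed bursts, the samples of $y$ are Gaussian with uniformly bounded $L^4$ norms. Replacing $a_j$ changes at most $m$ of the bounded weights $b_{0,s}(a^{(k)})$. By \eqref{eq:basic}, it changes the $k$th samples by Gaussian variables of $L^4$ norm $O(C\{|\tau-k+j|\le r\}^{1/2})$, with $r$ fixed. These norms are summable in $k$, uniformly in $j$. So $\widehat P_N$ changes by $O(1/N)$ in $L^2$. Only $N+O(1)$ bursts matter, and the expected conditional variance is $O(1/N)$.
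\end{proof}

\section{Identification beyond the second order}\label{sec:law}
The same lemmas apply to characteristic functions. We look at those slots where $x$ contains a copy of a given signal, surrounded by a long silence.

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Put $Z_{u,\phi}=\exp(i\re\pair{Hu}\phi)$ and $Z_0=\exp(i\re\pair n\phi)$. We first compute $\M Z_{u,\phi}$ from $y$ when $u$ is elementary. Replacing $(u,\phi)$ by $(u/q,q\phi)$ for a large integer $q$, we may assume that $\|u\|\le1$. For large $L$, let $b_L(\alpha)$ be the indicator of the event $\sum_{|j|\le L}T_j\alpha_j=u$, divided by its probability, which is positive. For $N_{\nu-1}\ge L$, the function $\Phi_\nu=b_L\exp(i\re Y_\nu)$ satisfies
\[
|\Ea\Phi_\nu-Z_{u,\phi}Z_0|\le V_L,\qquad V_L=\Bigl(\sum_{|j|>L}\Ea|X_j(\alpha_j)|^2\Bigr)^{1/2},
\]
because the $X_j(\alpha_j)$ with $|j|>L$ are centered and independent of each other and of $b_L$. The $\Phi_\nu$ are uniformly bounded. Lemma \ref{lem:ergodic}, \eqref{eq:tail} and Birkhoff's theorem therefore give, almost surely,
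\[
\limsup_\nu\Bigl|\Av_\nu\,b_L(a^{(k)})\exp\bigl(i\re\pair y{T_k\phi}\bigr)-\M(Z_{u,\phi}Z_0)\Bigr|\le\M V_L .
\]
The right side decreases in $L$, and its expectation tends to zero by Lemma \ref{lem:tail}. So we obtain $\M(Z_{u,\phi}Z_0)$ from $y$ by taking $\lim_L\limsup_\nu$ of the real and imaginary parts of the displayed average.

The noise is white and independent of the target. Hence the bounded variables $U^k(Z_{u,\phi}(Z_0-\E Z_0))$ are orthogonal for distant values of $k$, and
\[
\M(Z_{u,\phi}Z_0)=\E Z_0\cdot\M Z_{u,\phi}.
\]
The number $\E Z_0$ is positive and is found by taking $u=0$. Thus $y$ yields $\M Z_{u,\phi}$.

By \eqref{eq:cov}, $U_{t,f}Z_{u,\phi}=Z_{T_tM_fu,\,T_tM_{-f}\phi}$, and $T_tM_fu$ is elementary for dyadic $t,f$. Lemma \ref{lem:mean} now yields $\E Z_{u,\phi}$. This holds on one event of probability one for all elementary $u$ and all $\phi\in\mathcal D$.

Finally, any sounding signal $u$ is the limit, against continuous compactly supported functions, of elementary trains $u_j$ with $\sup_j\|u_j\|<\infty$. Then $A_{u_j,\phi}\to A_{u,\phi}$ pointwise and boundedly, so $\pair{Hu_j}\phi\to\pair{Hu}\phi$ in $L^2$. Continuity in $\phi$ follows from \eqref{eq:basic}. We thus know $\E Z_{u,\phi}$ for all $u$ and $\phi$. This is the characteristic functional of $Hu$, and it determines the law of $Hu$.
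\end{proof}

Delta pulses are not essential in this proof. It applies unchanged if the elementary signals are the finite sums of functions $c\,e(ft)\one_{[p,q)}(t)$, with $c$ algebraic and $p,q,f$ dyadic, and the bursts are those that vanish outside $I_0$ and are bounded by one. So (c), and with it the recovery of $C$, also holds for a waveform with $|x(t)|\le1$.

It is natural to ask whether the laws of all echoes determine the law of the target. The answer depends on the Doppler spread.

\begin{theorem}\label{thm:law}
Consider causal ergodic targets with $\E\exp(\varepsilon|\sigma(0,0)|)<\infty$ for some $\varepsilon>0$.
\begin{enumerate}
\item[(i)] Among those for which $\supp C\cap\{\tau\le\Theta\}$ is bounded for every $\Theta$, a single realization of $Hx+n$ determines the law of $\sigma$ with probability one.
\item[(ii)] For every $\Theta>0$ there are two of them, with the same integrable scattering function supported in $[0,\Theta]\times\R$, whose transfer functions have different laws although $Hu$ has the same law for both, for every sounding signal $u$.
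\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Theorem \ref{thm:main}(c), it suffices to show that the laws of all $Hu$ determine the law of $\sigma$ within this class. For a Schwartz function $F$, Fourier inversion writes $\zeta(F)$ as an integral of $\sigma$. Hence
\begin{equation}\label{eq:Lp}
\|\zeta(F)\|_{L^p}\le\|\widehat F\|_1\|\sigma(0,0)\|_{L^p}=O(p).
\end{equation}
By the support assumption, $G(t,\psi)=\zeta(e(\gamma t)\chi(\gamma)\psi(\tau))$ for some test function $\chi$. The argument of $\zeta$ is an entire function of $t$ with values in the Schwartz space. By \eqref{eq:Lp}, the moments
\[
\Gamma(t_1,\dots,t_m)=\E\prod_{j=1}^m\re G(t_j,\psi_j)
\]
are real analytic on $\R^m$.

Let all $\psi_j$ be supported in $[-r,r]$, suppose that $t_{j+1}-t_j>r$, and take $u=\sum_lz_l\delta_{t_l}$ with real $z_l$. The laws of these echoes determine the polynomial
\[
(z_1,\dots,z_m)\mapsto\E\prod_{j=1}^m\re\pair{Hu}{T_{t_j}\psi_j}.
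\]
By causality, the $j$th factor is a linear form in $z_1,\dots,z_j$ alone. So the coefficient of $z_1\cdots z_m$ is $\Gamma(t_1,\dots,t_m)$. We know $\Gamma$ on an open set, and hence everywhere. Replacing $\psi_j$ by $-i\psi_j$ gives the imaginary parts. Thus we know all joint moments of the variables $G(t,\psi)$. By \eqref{eq:Lp} these variables have exponential moments, so their joint laws are determined. Each $\sigma(t,f)$ is the $L^2$ limit of $G(t,M_{-f}\psi)$ as $\psi$ increases to $1$, and (i) follows.

(ii) We first allow negative delays. Let $g\ne0$ be a real odd test function supported in $[-\Theta/2,\Theta/2]$, and put
\[
S(\tau,\gamma)=\int g(s)\,g(s+2\tau)\,e(-\gamma s)\,ds .
\]
This is a nonzero Schwartz function supported in $|\tau|\le\Theta/2$, and $S(-\lambda)=S(\lambda)$ for $\lambda=(\tau,\gamma)$. Let $B$ be the Fourier transform of real white Gaussian noise on $\R^2$. With the principal square root, put $\zeta_1(F)=B(\sqrt S\,F)$. Put $\zeta_2=(\zeta_1+i\zeta_1')/\sqrt2$, where $\zeta_1'$ is an independent copy of $\zeta_1$. Both are centered Gaussian with scattering function $|S|$, and
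\[
\E\,\zeta_1(F)\zeta_1(F')=\int F(\lambda)F'(-\lambda)S(\lambda)\,d\lambda,\qquad\E\,\zeta_2(F)\zeta_2(F')=0 .
\]
The transfer functions $\sigma_1,\sigma_2$ are stationary Gaussian fields whose correlations vanish at infinity, so they are mixing. By Isserlis' formula, the values of $\E|\sigma_j(t,f)\sigma_j(0,0)|^2$ for $j=1,2$ differ by $|\int e(\gamma t-\tau f)S\,d\lambda|^2$. Hence $|\sigma_1|$ and $|\sigma_2|$ have different laws.

For any sounding signal $u$, the substitution $v=t+\tau$ gives
\[
\E\pair{H_1u}\phi\pair{H_1u}\psi
=\iint g(t-t')\Bigl[\int\phi(v)\psi(t+t'-v)g(2v-t-t')\,dv\Bigr]u(dt)\,u(dt').
\]
The integrand has compact support and is antisymmetric in $(t,t')$, so the integral vanishes. Thus $H_1u$ and $H_2u$ are centered proper Gaussian processes with the same autocorrelation, and they have the same law.

To make the targets causal, delay both by $\Theta/2$ and multiply them by $e(\vartheta)$, with $\vartheta$ independent and uniform on $[0,1)$. The echo laws remain equal. The transfer functions become $e(\vartheta-f\Theta/2)\sigma_j(t,f)$, so their moduli are unchanged. They are stationary and ergodic, because the product of an ergodic system and a mixing system is ergodic.
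\end{proof}

\section{Conclusion}\label{sec:conclusion}
One weighted delta train identifies the scattering function of every causal WSSUS target of finite power, with stability constants that do not depend on the support. For ergodic targets, a single noisy echo of this train replaces the complete statistical knowledge assumed in \cite{OPZ11,PZ15}. Ergodicity cannot simply be dropped. A target chosen by a coin toss from two ergodic targets has the average of their scattering functions, while its echo is an echo of one of the two.

The almost sure statements use an echo of unlimited duration and carry no rate of convergence. Proposition \ref{prop:variance} gives a finite-sample bound only for Gaussian targets and a random train, and its constant grows as the relevant pulse pairs become rare. It would be useful to know how $\mu$ should be chosen when some prior information on the target is available.

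\end{document}
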